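# How much does a small survival sample borrow from a large one? Exact asymptotics for dependent extended gamma processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent hazard rate mixtures give two survival samples a shared component, so that each can borrow strength from the other. We determine how much is borrowed under the dependent extended gamma prior of Lijoi and Nipoti (2014), with fixed mass and scale parameters. The sample sizes satisfy $m\to\infty$ and $m=o(n)$. The true hazards vanish at the origin and have continuous positive derivatives on a bounded follow-up interval.

When the dependence parameter has a prior density bounded away from zero and infinity, there is a phase transition at $m\asymp n/\log^3 n$. On either side of it we find the limits of the normalized posterior loss in the small sample, of the shared component, of the dependence parameter and of the normalized log Bayes factor against stratification. The loss is asymptotically smaller than under stratification, but enlarging the large sample can increase it. Below the transition, its order improves exactly for proportional hazards with ratio at most one. For ratios less than one the rate can be parametric up to a logarithm. When the dependence parameter is fixed, the small sample's posterior is consistent if $m\gg(n/\log n)^{1/3}$ and can be inconsistent if $m\ll(n/\log n)^{1/3}$.

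KEYWORDS: Bayesian nonparametrics; Borrowing of strength; Completely random measures; Extended gamma processes; Optimal quantization; Posterior asymptotics.

## 1 Introduction

Kernel mixtures of completely random measures (CRMs) have served as priors for hazard rates since Dykstra and Laud (1981). Lijoi and Nipoti (2014) extended them to related experiments by means of the dependent CRMs of Lijoi et al. (2014), and hierarchical versions followed in Camerlenghi et al. (2021) and Del Sole et al. (2026). These models are meant to let a sample, especially a small one, borrow strength from the others. The evidence that they do so is mostly numerical.

In the construction of Lijoi and Nipoti (2014), each of two random hazards is the sum of a shared and an idiosyncratic component. A parameter $z$ moves the model from exchangeability ($z=0$) to independence ($z=1$). The likelihood depends only on the two sums, so it identifies neither the shared component nor $z$. We ask what the posterior decides to share when a sample of size $m$ is analysed with a much larger one of size $n$, and what the small sample gains from it.

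We answer this for dependent extended gamma processes with fixed mass and scale, and for true hazards $h_1,h_2$ that start at zero and have continuous positive derivatives. With $z$ random, the fraction of each increment of $h_1$ that is shared in the limit is

$$
1\wedge\min_t \frac{h_2'(t)}{h_1'(t)}\quad\text{if } m\ll \frac{n}{\log^3 n},\qquad\qquad 1\wedge \frac{h_2'(t)}{h_1'(t)}\quad\text{if } \frac{n}{\log^3 n}\ll m\ll n .
$$

The small sample pays only for the remaining slope, and we compute the price with its exact constant. Two consequences are unexpected. More data in the large sample can worsen inference in the small one. Moreover, although the prior was designed to avoid the proportional hazards assumption, in the first regime it improves the order of the loss only when that assumption holds.

The closest earlier result is due to Nguyen (2016). For hierarchical Dirichlet mixtures, his upper bounds show that a small group can attain a nearly parametric rate if it shares finitely many true atoms with many large groups. Catalano et al. (2022) give further contraction rates for hierarchical mixtures, and Ghosh et al. (2025) quantify borrowing in nested hierarchical models. Catalano et al. (2021, 2025) measure the dependence between the random measures themselves. For a single sample, De Blasi et al. (2009) prove consistency of hazard mixtures. Salomond (2014) and Donnet et al. (2017) obtain upper bounds of order $(\log m/m)^{1/3}$ for Dirichlet mixtures of monotone densities and intensities. Upper bounds alone cannot rank two priors. To our knowledge, the results below are the first to give an exact efficiency gain, and the limit of the unidentified shared component, for a dependent nonparametric prior and heterogeneous samples.

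Section 2 recalls the prior and Section 3 sets out the asymptotic framework. Section 4 contains the main result. Section 5 treats proportional hazards and fixed $z$, and Section 6 gives examples. All proofs are in the Appendix.

## 2 Dependent extended gamma priors

Let $[0,\tau]$ be the follow-up interval. Given $z$, let $\mu_0,\mu_1,\mu_2$ be independent CRMs with Lévy intensity $\zeta c\,s^{-1}e^{-s}\,ds\,P_0(dy)$, where $\zeta=1-z$ for $\mu_0$ and $\zeta=z$ for $\mu_1,\mu_2$. The measures $\tilde\mu_\ell=\mu_0+\mu_\ell$ are called GM-dependent, after Griffiths and Milne (1978). The random hazard rates are

$$
\tilde h_\ell(t)=\beta\,\tilde\mu_\ell((0,t]),\qquad \ell=1,2 .
$$

We write $\tilde h_2=G+U$, where $G(t)=\beta\mu_0((0,t])$ is the shared component and $U(t)=\beta\mu_2((0,t])$.

Throughout, $c$ and $\beta$ are fixed, and $P_0$ has a density bounded away from zero and infinity on $[0,\tau]$. We say that $z$ is *random* if it has a prior density bounded away from zero and infinity on $[0,1]$, such as the uniform. The *stratified model* is the case $z=1$.

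The marking theorem for Poisson processes gives an equivalent description.

1. The measure $\tilde\mu_1$ is a gamma CRM, independent of $z$.
2. Given $(\tilde\mu_1,z)$, its atoms receive independent Bernoulli labels $\xi_i$ with mean $\theta=1-z$. The atoms labelled 1 form $\mu_0$.
3. Given $z$, the measure $\mu_2$ is independent of $\tilde\mu_1$ and of the labels.

Thinning is a familiar way to build dependent priors (Lin et al., 2010). Here it is useful because conditioning on the first sample changes only the law of $\tilde\mu_1$.

## 3 A framework for samples of unequal size

The data are two independent samples of i.i.d. survival times under independent right censoring, with follow-up ending at $\tau$. Sample 1 has size $n$ and sample 2 has size $m=m(n)$. Let $h_\ell$ be the true hazard and $\pi_\ell(t)$ the probability of being at risk at time $t$. We always assume:

- **(H1)** $h_\ell\in C^1[0,\tau]$, $h_\ell(0)=0$, and $h_\ell'>0$ on $[0,\tau]$;
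- **(H2)** $\pi_\ell$ is continuous on $[0,\tau]$ and $\pi_\ell(\tau)>0$;
- **(H3)** $m\to\infty$ and $m/n\to0$.

We use the Hellinger-type loss

$$
d_\ell^2(g)=\int_0^\tau\big(\sqrt{g}-\sqrt{h_\ell}\big)^2\pi_\ell\,dt .
$$

We write $X\rightsquigarrow x$ if, for every $\varepsilon>0$, the posterior probability of $\{|X-x|>\varepsilon\}$ given both samples tends to zero in probability. The relevant scales are

$$
K=\Big(\frac n{\log n}\Big)^{1/3},\qquad k=\Big(\frac m{\log m}\Big)^{1/3},\qquad \lambda=k\log m .
$$

For a bounded function $\rho\ge0$, put

$$
\kappa_\ell[\rho]=\Big(\frac{\pi_\ell\,\rho^2}{4h_\ell}\Big)^{1/3},\qquad \mathcal I_\ell(\rho)=\int_0^\tau\kappa_\ell[\rho]\,dt,\qquad \kappa=\kappa_1[h_1'] .
$$

These integrals are finite because $h_\ell(t)\asymp t$.

**DEFINITION 1.** *Regime I* is the case $m\log^3n/n\to0$, and *Regime II* is the case $m\log^3n/n\to\infty$. The *sharing profile* is

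$$
p(t)=\theta_*:=1\wedge\min_{[0,\tau]}\frac{h_2'}{h_1'}\quad\text{in Regime I},\qquad p(t)=1\wedge\frac{h_2'(t)}{h_1'(t)}\quad\text{in Regime II}.
$$

The *residual slope* is $r=h_2'-p\,h_1'\ge0$.

Note that $k=o(K)$ always, that $\lambda=o(K)$ in Regime I, and that $K=o(\lambda)$ in Regime II.

## 4 Limiting behaviour of the posterior distribution

**PROPOSITION 1.** *Assume (H1)–(H3). In the stratified model,*

$$
k^2d_2^2(\tilde h_2)\rightsquigarrow\tfrac1{12}\,\mathcal I_2(h_2').
$$

*If $z$ is random, then in either Regime I or Regime II:*

*(i)* $\;k^2d_2^2(\tilde h_2)\rightsquigarrow\frac1{12}\,\mathcal I_2(r)$;

*(ii)* $\;G(t)\rightsquigarrow\int_0^tp\,h_1'\,ds$ *for every $t<\tau$;*

*(iii)* $\;1-z\rightsquigarrow\int_0^\tau p\,\kappa\,dt\,\big/\int_0^\tau\kappa\,dt$, *which equals $\theta_*$ in Regime I;*

*(iv) the Bayes factor $\mathrm{BF}$ against the stratified model satisfies*

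$$
\lambda^{-1}\log\mathrm{BF}\to\tfrac12\{\mathcal I_2(h_2')-\mathcal I_2(r)\}>0\quad\text{in probability}.
$$

None of the limits depends on $c$, $\beta$, $P_0$ or the prior of $z$. The effect of borrowing is summarized by the limiting ratio of the two losses,

$$
e=\frac{\int_0^\tau(\pi_2/h_2)^{1/3}\,(h_2'-p\,h_1')^{2/3}\,dt}{\int_0^\tau(\pi_2/h_2)^{1/3}\,(h_2')^{2/3}\,dt}. \tag{1}
$$

Let $e_{\rm I}$ and $e_{\rm II}$ be its values in the two regimes. The following is immediate from (1).

**COROLLARY 1.** *Under (H1)–(H2), one has $0\le e_{\rm II}\le e_{\rm I}<1$. Moreover:*

*(i) $e_{\rm I}=0$ if and only if $h_2=\gamma h_1$ for some $\gamma\le1$;*

*(ii) $e_{\rm II}=0$ if and only if $h_2'\le h_1'$;*

*(iii) $e_{\rm II}<e_{\rm I}$ unless $1\wedge(h_2'/h_1')$ is constant.*

By (iii), a companion sample of size $m\log m$ is generally worth more to the small sample than one of size $m^2$.

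**REMARK 1.** Informally, the mechanism is as follows. The posterior represents $h_1$ by a staircase with order $K$ steps. It represents the unshared part of $h_2$ by a staircase with order $k$ steps, at a cost of order $\lambda$ in log marginal likelihood. Independent thinning of the first staircase produces a constant multiple of $h_1$. Sharing a time-varying fraction is a large deviation of the labels, with cost of order $K$. The posterior accepts this cost when $K\ll\lambda$ and refuses it when $K\gg\lambda$. $\square$

**REMARK 2.** The posterior of $z$ is not a test of homogeneity. By Proposition 1(iii), $z\rightsquigarrow0$ if and only if $h_2'\ge h_1'$, however far apart the hazards are. By (iv), independence is rejected for every pair of hazards satisfying (H1). $\square$

## 5 Proportional hazards and fixed dependence

When $e_{\rm I}=0$, Proposition 1 says only that the rate is faster than $k^{-1}$. The gain can be polynomial.

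**PROPOSITION 2.** *Assume (H1)–(H3) and Regime I. Let $z$ be random and $h_2=\gamma h_1$ with $0<\gamma<1$. Then, for some constant $C$, the posterior probability of*

$$
\int_0^\tau|\tilde h_2-h_2|\,dt\le C\,\big\{m^{-1/2}+(mK)^{-1/4}\big\}\log m
$$

*tends to one in probability.*

If $n=m^a$ with $a>1$, the rate is $m^{-\min\{1/2,\,(3+a)/12\}}$ up to logarithms. It beats the cube-root rate for every $a>1$ and is nearly parametric for $a\ge3$.

If $z$ is fixed, the large sample can instead overrule the small one.

**PROPOSITION 3.** *Assume (H1)–(H3) and fix $z\in(0,1)$.*

*(i) If $m/K\to\infty$, then $d_2(\tilde h_2)\rightsquigarrow0$.*

*(ii) If $m/K\to0$, then $G(t)\rightsquigarrow(1-z)h_1(t)$ for every $t<\tau$. If also $1-z>\theta_*$, there is $\varepsilon_0>0$ such that the posterior probability of $\{d_2(\tilde h_2)\ge\varepsilon_0\}$ tends to one in probability.*

## 6 Illustrations

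Table 1 evaluates Proposition 1 for $h_1(t)=t$ and four choices of $h_2$.

| $h_2(t)$ | $\tau$ | limit of $z$, Regime I | $r(t)$, Regime I | $r(t)$, Regime II |
|---|---|---|---|---|
| $t/2$ | any | $1/2$ | $0$ | $0$ |
| $2t$ | any | $0$ | $1$ | $1$ |
| $t-t^2/4$ | $1$ | $1/2$ | $(1-t)/2$ | $0$ |
| $(t+t^2)/2$ | $2$ | $1/2$ | $t$ | $(t-1/2)_+$ |

Table 1: Limits of the dependence parameter and residual slopes.

The first two rows show that borrowing is asymmetric. A treatment that halves the hazard gains in rate. One that doubles it gains only the factor $e=2^{-2/3}\approx0.63$, although $z$ converges to the value that represents exchangeability.

In the third row the loss is $o(k^{-2})$ for $n=m\log m$ and of exact order $k^{-2}$ for $n=m^2$. Discarding most of the large sample thus improves the order of the loss. In the fourth row the survival functions cross at $t=3/2$, and $0<e_{\rm II}<e_{\rm I}<1$.

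## 7 Concluding remarks

For unequal samples, what the dependent extended gamma prior shares is determined by the slopes of the hazards, and the resulting gain is given by (1). The loss we have studied is that of a draw from the posterior. The error of the posterior mean may be smaller, and we have not determined its constant.

Three cases remain open: the critical windows $m\asymp n/\log^3n$ and $m\asymp K$, samples of comparable size, and random $c$ and $\beta$. The last is the setting of the numerical work in Lijoi and Nipoti (2014). There $c$ can grow with the sample size, which changes the cost of a jump.

# Appendix

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the true model, on the prior and on quantities declared fixed. They do not depend on $m$, $n$ or the realization of the random measures. We write $a\ll b$ for $a=o(b)$, $|\cdot|$ for Lebesgue measure, and

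$$
w_\ell=\pi_\ell/h_\ell,\qquad \mathbb T_\eta=[\eta,\tau-\eta],\qquad \psi_t(x)=\min\{x^2/t,\,|x|\}.
$$

Note that $\psi_t(x+x')\le4\psi_t(x)+4\psi_t(x')$. Statements without a sample index are written for sample 2. They hold for sample 1 with $(m,k,\lambda)$ replaced by $(n,K,\Lambda)$, where $\Lambda=K\log n\gg\lambda$.

## A Some basics on monotone hazards

Let $N$ count the observed failures and let $Y(t)$ be the number at risk. Then $M(dt)=N(dt)-hY\,dt$ defines a martingale, and $\mathbb E(\int f\,dM)^2=m\int f^2h\pi\,dt$ for deterministic $f$ (Andersen et al., 1993). Also $\sup_t|Y/(m\pi)-1|\to0$ in probability. For any fixed $C$, with probability tending to one there is no failure in $[0,C/m]\cup[\tau-m^{-2},\tau]$. We work on that event.

For nondecreasing $g:[0,\tau]\to[0,\infty)$, the log likelihood ratio is

$$
\mathcal L(g)=\int\log(g/h)\,dN-\int(g-h)Y\,dt .
$$

Put $g^+=g\vee m^{-1}$, $\varphi(g,h)=g-h-h\log(g/h)$ and $D(g)=\int\varphi(g^+,h)\pi\,dt$. The set $I_u(g)=\{g>u\}\,\triangle\,\{h>u\}$ is an interval with one endpoint at $t_u=h^{-1}(u\wedge h(\tau))$. By Fubini's theorem,

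$$
D(g)=\int_0^\infty\int_{I_u(g^+)}|h-u|\,\pi\,dt\,\frac{du}u . \tag{A.1}
$$

Working one level at a time is a standard device in isotonic estimation (Groeneboom and Jongbloed, 2014).

**LEMMA A.1.** *Fix $\varepsilon\in(0,1)$. Uniformly over nondecreasing $g$,*

$$
\mathcal L(g)\le-(1-\varepsilon)mD(g)+O_P(m^{1/3}).
$$

*Uniformly over those with $g(1/m)\ge1/m$,*

$$
\mathcal L(g)\ge-(1+\varepsilon)mD(g)-O_P(m^{1/3}).
$$

PROOF. One has $\mathcal L(g)\le\mathcal L(g^+)+\tau$ always, and $\mathcal L(g)\ge\mathcal L(g^+)$ if $g(1/m)\ge1/m$. So assume $g=g^+$. Then

$$
\mathcal L(g)+\int\varphi(g,h)Y\,dt=\int\log(g/h)\,dM=\int_0^\infty\pm M(I_u)\,\frac{du}u .
$$

By (A.1) and the convergence of $Y/(m\pi)$, it suffices to prove $\int_0^\infty V_u\,du/u=O_P(m^{1/3})$ for every $\varepsilon$, where

$$
V_u=\sup_g\Big\{|M(I_u(g))|-\varepsilon m\int_{I_u(g)}|h-u|\pi\,dt\Big\}_+ .
$$

For $u<1/m$, the set $I_u=\{h\le u\}$ contains no failure, so $V_u\lesssim mu^2$. For $u>m^3$, the interval $I_u$ ends at $\tau$, so $|M(I_u)|\le(m^3+Cm)|I_u|$. The subtracted term is $\gtrsim m^4|I_u|$, and hence $V_u=0$ for large $m$.

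For the remaining $u$, let $S_u(x)$ be the supremum of $|M(I)|$ over intervals of length at most $x$ with an endpoint at $t_u$. Doob's inequality gives $\mathbb ES_u(x)^2\lesssim mx\min\{u+x,1\}$. The subtracted term is $\gtrsim m|I_u|^2$ always, and $\gtrsim m|I_u|$ if $u\ge2h(\tau)$. Split the lengths above some $x_0$ dyadically and use $(s-a)_+\le s^2/a$.

For $1/m\le u\le2h(\tau)$, the choice $x_0=(u/m)^{1/3}$ gives

$$
\mathbb EV_u\lesssim\{mx_0(u+x_0)\}^{1/2}+\sum_{j\ge0:\,2^jx_0\le\tau}\Big(\frac u{2^jx_0}+1\Big)\lesssim m^{1/3}u^{2/3}+\log m .
$$

For $u\ge2h(\tau)$, the choice $x_0=1/m$ gives $\mathbb EV_u\lesssim\log m$. Integrating against $du/u$ over $[1/m,m^3]$ completes the proof. $\square$

Suppose $g$ is the distribution function of a purely atomic measure on $(0,\tau]$, with jumps $J_i$ at $y_i$, $i\ge1$. Its *gaps* are the intervals $O_i=(g(y_i-),g(y_i))$, together with $O_0=(g(\tau),\infty)$, for which we set $y_0=\tau$. They cover $(0,\infty)$ up to a null set. Put $\bar J_i=|O_i\cap[0,h(\tau)]|$ for $i\ge0$.

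**LEMMA A.2.** *Let $g$ be nondecreasing and $d=d(g)$.*

*(i) $d\le D(g)^{1/2}+(\tau/m)^{1/2}$, $\;d^2\asymp\int\psi_t(g-h)\,dt$, and $\|g-h\|_1\lesssim d+d^2$.*

*(ii) If $d\to0$ and $t_0\gg d$, then $g/h\ge1-o(1)$ uniformly on $[t_0,\tau]$, and $g/h\to1$ uniformly on $[t_0,\tau-\eta]$ for fixed $\eta>0$.*

*(iii) In the purely atomic case, $\sum\bar J_i^3\lesssim d^2$ and $\sum\bar J_i^2\lesssim d$.*

PROOF. Part (i) follows from $(\sqrt g-\sqrt h)^2\le\varphi(g,h)$, from $h(t)\asymp t$ and from the Cauchy–Schwarz inequality.

For (ii), if $g(t)\le(1-\varepsilon)h(t)$, then $g\le(1-\varepsilon/2)h$ on $[t-\varepsilon t/C,t]$. Hence $d^2\gtrsim\varepsilon^3t^2$. Upward deviations are treated in the same way to the right of $t$.

For (iii), if $u\in O_i$ and $u<h(\tau)$, then $I_u$ has endpoints $y_i$ and $t_u$. Therefore

$$
d^2\gtrsim\int(g\wedge h(\tau)-h)^2dt=2\int_0^{h(\tau)}\!\!\int_{I_u}|h-u|\,dt\,du\gtrsim\sum_i\int_{O_i\cap[0,h(\tau)]}(u-h(y_i))^2du\ge\frac1{12}\sum_i\bar J_i^3 .
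$$

The second bound follows by Cauchy–Schwarz, since $\sum\bar J_i=h(\tau)$. $\square$

## B Prior mass and the posterior given the first sample

Let $U$ be the distribution function of a CRM on $(0,\tau]$ with intensity $\zeta c\,s^{-1}e^{-s/\beta}ds\,P_0(dy)$, where $\zeta\le1$. Call an atom *large* if it exceeds $m^{-7}$. Let $\nu$ be the number of large atoms and $\sigma$ the total mass of the others. Then $\nu$ is Poisson with mean at most $C\log m$. Since $\mathbb Ee^{m^7\sigma}\le C$,

$$
\mathbb P(\sigma>m^{-6})\le Ce^{-m}. \tag{B.1}
$$

For a nondecreasing $g$, which may depend on $U$ in any way, define the *energy*

$$
\mathcal E=k^2D(g)+\frac{\nu}{3k},\qquad\text{so that}\qquad \lambda\mathcal E=mD(g)+\frac\nu3\log m .
$$

One has $\mathbb E\,m^{(1-\varepsilon)\nu/3}=e^{o(\lambda)}$ for each $\varepsilon>0$. Lemma A.1 thus gives, for fixed $a$ and uniformly over joint laws $Q$ of $(\zeta,U,g)$,

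$$
\int_{\{\mathcal E\ge a\}}e^{\mathcal L(g)}\,dQ\le\exp\{-\lambda(a-o_P(1))\}. \tag{B.2}
$$

The matching lower bound uses the companding grid of quantization theory (Bennett, 1948; Graf and Luschgy, 2000).

**LEMMA B.1.** *Fix a continuous $\rho>0$ on $[0,\tau]$. Let $\zeta\gtrsim1$ and $k^{-3/2}\ll t_0\ll k^{-1}$. Let $G^\circ$ be such that $R=h-G^\circ$ is absolutely continuous, with $R(0)=0$, $R'\asymp1$ and $\|R'-\rho\|_1\to0$. Let $G\ge0$ be nondecreasing, with*

$$
G(t_0)\lesssim t_0,\qquad \inf_{t\ge t_0}\frac{G(t)-G^\circ(t)}t\ge-o(1),\qquad\int_{t_0}^\tau\psi_t(G-G^\circ)\,dt=o(k^{-2}). \tag{B.3}
$$

*Then $\mathbb E_U\,e^{\mathcal L(G+U)}\ge\exp\{-\lambda(\mathcal I(\rho)/2+o_P(1))\}$. The bound is uniform over families that satisfy the hypotheses uniformly.*

PROOF. Divide $[t_0,\tau]$ into $q=\lceil k\mathcal I(\rho)\rceil$ cells $[t_{i-1},t_i]$ of equal $\kappa[\rho]$-measure, with lengths $L_i$ and midpoints $\bar t_i$. The function $t^{1/3}\kappa[\rho](t)$ extends to a positive continuous function on $[0,\tau]$, and $t_0^{2/3}\gg1/k$. Hence, uniformly in $i$ and for $t$ in cell $i$,

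$$
L_i=o(t),\qquad L_i\sim\frac1{k\,\kappa[\rho](t)},\qquad L_i\gtrsim\frac{(i/q)^{1/2}}k .
$$

Let $\alpha=1/\log m$. Consider the event that $\sigma\le m^{-6}$ and that the large atoms are exactly the following:

- one in $(0,1/m]$, with size in $R(t_0)+[0,\alpha L_1]$;
- for each $i\le q$, one in $t_{i-1}+[0,\alpha L_i]$, which brings the running sum of the large atoms into $R(\bar t_i)+[0,\alpha L_i]$.

The atom in cell $i$ has size $\asymp L_i$, so it contributes a factor $\gtrsim\alpha^2L_i$ to the probability. The first atom and the absence of further large atoms contribute at least $m^{-C}$. The event therefore has probability at least

$$
\exp\{-q\log k-O(q\log\log m)\}\ge\exp\{-\lambda(\mathcal I(\rho)/3+o(1))\}. \tag{B.4}
$$

On this event $|U-R|\lesssim L_i$ on cell $i$. Outside the initial fraction $\alpha$ of the cell,

$$
U(t)-R(t)=\rho(\bar t_i)(\bar t_i-t)+O\big((\alpha+\alpha_i)L_i\big),
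$$

where $\alpha_i$ is the average of $|R'-\rho(\bar t_i)|$ over the cell. The $\alpha_i$ are bounded, $\sum\alpha_iL_i\to0$, and $k^2w(t)L_i^2\lesssim t^{-1/3}$, which is integrable. Consequently

$$
k^2\int_{t_0}^\tau w\,(U-R)^2dt\to\frac1{12}\int_0^\tau\frac{w\rho^2}{\kappa[\rho]^2}\,dt=\frac{\mathcal I(\rho)}3 . \tag{B.5}
$$

Put $g=G+U$. On $[0,t_0]$ one has $h\lesssim g^+\lesssim t_0$, so this interval contributes $O(t_0^2)=o(k^{-2})$ to $D(g)$.

On $[t_0,\tau]$ put $g^\circ=h+U-R$. Then $g^\circ/h\to1$ and $g/h\ge1-o(1)$ uniformly. Since $x-1-\log x\le2(\sqrt x-1)^2$ for $x\ge1$, with ratio tending to one as $x\to1$, we get $\varphi(g,h)\le(2+o(1))(\sqrt g-\sqrt h)^2$. Moreover,

$$
(\sqrt{g^\circ}-\sqrt h)^2=(1+o(1))\frac{(U-R)^2}{4h},\qquad(\sqrt g-\sqrt{g^\circ})^2\lesssim\psi_t(G-G^\circ).
$$

By (B.3), (B.5) and the triangle inequality, $k^2D(g)\le\mathcal I(\rho)/6+o(1)$. Combine this with (B.4) and Lemma A.1. $\square$

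Let $\Pi_1$ be the posterior given sample 1 alone. Define $\nu_1,\sigma_1,\mathcal E_1$ from $\tilde h_1$, with threshold $n^{-7}$, and set

$$
\mathcal G_\varepsilon=\Big\{\mathcal E_1\le\tfrac12\int_0^\tau\kappa\,dt+\varepsilon,\ \ \sigma_1\le n^{-6}\Big\}.
$$

Apply (B.1), (B.2) and Lemma B.1 with $G=G^\circ=0$. For each $\varepsilon>0$, with probability tending to one,

$$
\Pi_1(\mathcal G_\varepsilon^c)\le e^{-\varepsilon\Lambda/2}. \tag{B.6}
$$

From now on, gaps are those of $\tilde h_1$. By Lemma A.2, on $\mathcal G_1$,

$$
\nu_1\lesssim K,\qquad d_1(\tilde h_1)\lesssim K^{-1},\qquad\sum\bar J_i^3\lesssim K^{-2},\qquad\sum\bar J_i^2\lesssim K^{-1}. \tag{B.7}
$$

**LEMMA B.2.** *Take a sequence of realizations $\tilde h_1\in\mathcal G_{\varepsilon_n}$, with $\varepsilon_n\to0$, and of labels such that $G(t)\to\int_0^tp\,h_1'$ for all $t<\tau$. Let $\nu_0$ count the large atoms labelled 1. Then $\nu_0/K\to\int p\kappa$ and $\nu_1/K\to\int\kappa$.*

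PROOF. Fix $\eta$. Sums below run over the large atoms in $\mathbb T_\eta$, and $\nu'$ counts the other large atoms. Put $x_i=KJ_i\,\kappa(y_i)/h_1'(y_i)$. By Lemma A.2(ii), uniformly in $i$, the levels $u\in O_i$ contribute to (A.1) the amount

$$
(1+o(1))\frac{w_1(y_i)}{2h_1'(y_i)}\int_{O_i}(u-h_1(y_i))^2du\ge(1-o(1))\frac{x_i^3}{6K^3}.
$$

For $x\ge0$ one has $x^3/6+1/3\ge x/2+(x-1)^2/3$. Also

$$
K^{-1}\sum x_i=\int_{\mathbb T_\eta}(\kappa/h_1')\,d\tilde h_1+o(1)\to\int_{\mathbb T_\eta}\kappa .
$$

The bound on $\mathcal E_1$ now gives

$$
\limsup K^{-1}\Big\{\nu'+\sum(x_i-1)^2\Big\}\le\frac32\int_{[0,\tau]\setminus\mathbb T_\eta}\kappa .
$$

Finally, $K^{-1}\sum\xi_ix_i\to\int_{\mathbb T_\eta}p\kappa$ and $|\nu_0-\sum\xi_ix_i|\le\nu'+\sum|x_i-1|$. Apply Cauchy–Schwarz and let $\eta\to0$. For $\nu_1$, repeat the argument with all labels equal to 1. $\square$

## C Thinning the first hazard

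Let $H=h_1(\tau)$. Give $O_0$ an auxiliary Bernoulli$(\theta)$ label, and define

$$
\Phi(u)=\sum_{i\ge0}\xi_i\,|O_i\cap[0,u]| .
$$

This function is nondecreasing and 1-Lipschitz, and its mean given $(\tilde h_1,z)$ is $\theta u$. Since $G=\Phi\circ\tilde h_1$,

$$
-(h_1-\tilde h_1)_+\le G-\Phi\circ h_1\le(\tilde h_1-h_1)_+ . \tag{C.1}
$$

Let $K^{-1}\ll\delta\ll1$. Call a gap *wide* if $\bar J_i>\delta$ and *narrow* otherwise. Let $W$ be the part of $[0,H]$ covered by wide gaps. On $\mathcal G_1$, by (B.7), $|W|\lesssim(K\delta)^{-2}\to0$ and there are at most $C/(K\delta^2)$ wide gaps. For a function $p_\circ$ with values in $[0,1]$, put

$$
\Psi(u)=\int_{[0,u]\setminus W}p_\circ(h_1^{-1}(v))\,dv,\qquad u\le H .
$$

**LEMMA C.1.** *Condition on $\tilde h_1\in\mathcal G_1$ and let $z$ be random.*

*(i) Let $p_\circ\equiv\theta_\circ\in(0,1)$ be fixed. With probability at least $C^{-1}\delta\exp\{-C/(K\delta^2)\}$, one has $|\theta-\theta_\circ|\le\delta$ and $\sup_{[0,H]}|\Phi-\Psi|\le C\delta$.*

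*(ii) Let $p_\circ$ be fixed, continuous and zero on $[0,2\eta]$. With probability at least $e^{-CK}$, one has $z\ge1/3$, $\sup_{[0,H]}|\Phi-\Psi|\le C\delta$ and $\Phi(h_1(\eta))\le n^{-6}$.*

PROOF. (i) We use the classical blocking argument for small deviations (Mogul'skii, 1974). Require $|\theta-\theta_\circ|\le\delta$ and label every wide gap 0. Order the narrow gaps by level, and split them into at most $1+C/(K\delta^2)$ consecutive blocks with $\sum\bar J_i^2\le2\delta^2$ in each.

The sum $X=\sum(\xi_i-\theta)\bar J_i$ over a block is centred and satisfies $\mathbb EX^4\lesssim(\mathbb EX^2)^2$. Thus $\mathbb EX_+=\mathbb EX_-\gtrsim(\mathbb EX^2)^{1/2}$, and each of $\{X\ge0\}$ and $\{X\le0\}$ has probability bounded below. By Kolmogorov's inequality this remains true if all partial sums in the block must also be at most $C\delta$ in absolute value, for $C$ large.

Require each block sum to have the sign opposite to the running total. All partial sums are then $O(\delta)$, and each block costs a constant factor. Within gaps, $\Phi-\Psi$ is linear.

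(ii) For $z\in[1/3,2/3]$, any prescribed labelling of $O_0$ and of the large atoms has probability at least $3^{-\nu_1-1}$. Label the wide gaps 0. Go through the remaining prescribed gaps in increasing order. Choose label 1 whenever the running sum of the $\xi_i\bar J_i$ then stays at most the value of $\Psi$ at the right end of $O_i\cap[0,H]$.

The deficit of the running sum relative to $\Psi$ is nonnegative at these right ends. It does not increase across a gap labelled 1, and it is less than $\delta$ after a narrow gap labelled 0. It is unchanged across wide gaps. The unprescribed gaps have total length at most $n^{-6}$. This proves the uniform bound. Narrow gaps that meet $[0,h_1(\eta)]$ end where $\Psi$ is still zero, so the prescribed ones among them receive label 0. $\square$

The full posterior is $Z^{-1}e^{\mathcal L_2(\tilde h_2)}d\Pi_1$, where $Z=\int e^{\mathcal L_2(\tilde h_2)}d\Pi_1$. In the stratified model we set $p=0$ and $r=h_2'$.

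**LEMMA C.2.** *In each case of Proposition 1, $Z\ge\exp\{-\lambda(\mathcal I_2(r)/2+o_P(1))\}$.*

PROOF. The stratified case is Lemma B.1 with $G=G^\circ=0$. Otherwise make the following choices.

- In Regime I, take $p_\circ\equiv\theta_\circ\in(0,\theta_*)$ and $\delta=k^{-1}(\log m)^{-3/4}$.
- In Regime II, take $0\le p_\circ<p$ as in Lemma C.1(ii), and $\delta=(kK)^{-1/2}$.

Put $t_0=(\delta/k)^{1/2}$. In both regimes $K^{-1}\ll\delta\ll t_0\ll k^{-1}$ and $t_0\gg k^{-3/2}$. In both, the event of Lemma C.1 has probability $e^{-o(\lambda)}$.

Let $G^\circ=\Psi\circ h_1$ and $\rho=h_2'-p_\circ h_1'>0$. The derivative of $R=h_2-G^\circ$ equals $\rho$ off $h_1^{-1}(W)$ and $h_2'$ on it, so $R$ satisfies the hypotheses of Lemma B.1.

We check (B.3) on the event of Lemma C.1. The first two conditions follow from $G\le\tilde h_1$, from (C.1) and from Lemma A.2(ii). The integral in the third is $\lesssim K^{-2}+\delta^2\log m$ in Regime I and $\lesssim K^{-2}+\delta^2+n^{-6}$ in Regime II. Both are $o(k^{-2})$.

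Lemma B.1 and (B.6) give the claim with $\rho$ in place of $r$. Finally, let $p_\circ\to p$ pointwise on $(0,\tau]$. $\square$

## D A quantization inequality

The next lemma extends the classical lower bound of quantization theory to targets whose slope may oscillate rapidly. The cubic term will identify the shared component.

**LEMMA D.1.** *Fix $\eta>0$ and a continuous $\rho\ge0$. Let $F_j$ be $A$-Lipschitz, with $F_j\to F$ uniformly and $\int_{\{\rho>0\}}(\rho-F_j')_+\to0$. Let $k_j\to\infty$, and let $U_j$ be step functions with at most $(b+o(1))k_j$ jumps. If $\frac12k_j^2\int_{\mathbb T_\eta}w(U_j-F_j)^2\to a<\infty$, then*

$$
(6ab^2)^{1/3}\ge\int_{\mathbb T_\eta}\Big\{\frac w4\Big(\rho^2+\frac{|F'-\rho|^3}A\Big)\Big\}^{1/3}dt .
$$

PROOF. Write $f[I]$ for the increment of $f$ over $I$. Partition $\mathbb T_\eta$ into finitely many intervals $I$. Along a subsequence, the normalized error and the normalized number of jumps in $I$ converge to limits $a_I$ and $b_I$, with $\sum a_I=a$ and $\sum b_I\le b$. Let $\rho_I$ and $w_I$ be the minima of $\rho$ and $w$ on $I$.

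On $I$, let $f_j$ be a primitive of $(F_j'-\rho_I)_+$ if $\rho_I>0$, and let $f_j=F_j$ otherwise. The derivative of $F_j-\rho_It-f_j$ is bounded and tends to zero in $L^1(I)$, hence in $L^2(I)$.

Fix $\varepsilon>0$. Cut $I$ at the jumps of $U_j$ and at $\lceil\varepsilon k_j\rceil$ equally spaced points. The pieces have length $O(1/k_j)$. By Poincaré's inequality, $F_j-\rho_It-f_j$ is within $o(1/k_j)$ in $L^2(I)$ of a function that is constant on each piece.

On a piece $P$, for any constant $v$,

$$
\int_P(f_j-v)^2\ge\frac1A\Big|\int_P(f_j-v)^2f_j'\Big|\ge\frac{|f_j[P]|^3}{12A}.
$$

When $\rho_I>0$, both $\rho_It$ and $f_j$ are nondecreasing, so their covariance on $P$ is nonnegative. In every case, therefore,

$$
\min_v\int_P(\rho_It+f_j-v)^2dt\ge\frac1{12}\Big(\rho_I^2|P|^3+\frac{|f_j[P]|^3}A\Big).
$$

Sum over the at most $(b_I+\varepsilon+o(1))k_j$ pieces, using the convexity of $|x|^3$. Let $j\to\infty$ and then $\varepsilon\to0$. This gives

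$$
24\,a_Ib_I^2\ge w_I|I|^3\Big(\rho_I^2+\frac1A\Big|\frac{F[I]}{|I|}-\rho_I\Big|^3\Big).
$$

By Hölder's inequality, $\sum(a_Ib_I^2)^{1/3}\le(ab^2)^{1/3}$. As the mesh of the partition tends to zero, the averages $F[I]/|I|$ converge to $F'$ in $L^1$, and the claim follows. $\square$

## E Proof of Proposition 1

Define $\nu_2,\sigma_2$ from $U$, with threshold $m^{-7}$. Put $\mathcal E_2=k^2D_2(\tilde h_2)+\nu_2/(3k)$ and $\mathcal I=\mathcal I_2(r)$.

### E.1 Admissible configurations

In Regime I, let $\hat\Phi$ be the linear interpolant of $\Phi$ on $\lceil1/\delta\rceil$ equal subintervals of $[0,H]$, with $\delta=k^{-1}(\log m)^{-3/4}$. In the other cases let $\hat\Phi=\Phi$. Then $\sup_{[0,H]}|\hat\Phi-\Phi|=o(1/k)$.

Call a configuration *admissible* if it lies in $\mathcal G_1$, has $\sigma_2\le m^{-6}$ and, in Regime I, satisfies

$$
\int_0^H|\hat\Phi'-\theta|\,du\le(\lambda/K)^{1/4}. \tag{E.1}
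$$

The left side of (E.1) is the maximum of $2^{\lceil1/\delta\rceil}$ sums $\sum(\xi_i-\theta)b_i$ with $|b_i|\le\bar J_i$. By Hoeffding's inequality and (B.7), given $\tilde h_1\in\mathcal G_1$, condition (E.1) fails with probability at most $\exp\{o(\lambda)-(\lambda K)^{1/2}/C\}$.

Together with (B.1) and (B.6), this shows that inadmissible configurations have $\Pi_1$-probability at most $e^{-\omega_n\lambda}$ for some $\omega_n\to\infty$, with probability tending to one. By Lemma A.1, $\sup_g\mathcal L_2(g)\le o_P(\lambda)$. By Lemma C.2, these configurations thus contribute a vanishing fraction of $Z$.

### E.2 Configurations of nearly minimal energy

Consider any deterministic sequence of admissible configurations, along any subsequence of sample sizes, with $\limsup\mathcal E_2\le\mathcal I/2$. We claim that

$$
\mathcal E_2\to\frac{\mathcal I}2,\qquad k^2d_2^2(\tilde h_2)\to\frac{\mathcal I}{12},\qquad G(t)\to\int_0^tp\,h_1'\quad(t<\tau), \tag{E.2}
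$$

and that $\theta\to\theta_*$ in Regime I. It suffices to prove this along a further subsequence.

Let $\bar U$ be the step function formed by the large atoms of $U$. Let $F_n=h_2-\hat\Phi\circ h_1$, which is $A$-Lipschitz with $A=\max_\ell\|h_\ell'\|_\infty$. Let $D^\eta$ be the part of the integral $D_2(\tilde h_2)$ over $\mathbb T_\eta$.

By Lemma A.2, both ratios $\tilde h_\ell/h_\ell$ tend to one uniformly on $\mathbb T_\eta$. By (C.1) and (B.7), the functions $\tilde h_2-h_2$ and $\bar U-F_n$ differ by $o(1/k)$ in $L^2(\mathbb T_\eta)$. Hence

$$
k^2D^\eta=\frac{k^2}2\int_{\mathbb T_\eta}w_2(\bar U-F_n)^2dt+o(1).
$$

Pass to a subsequence along which $F_n\to F$ uniformly, $\theta\to\theta_\infty$, $k^2D_2(\tilde h_2)\to a$ and $\nu_2/k\to b$. Require also that $k^2D^\eta\to a_\eta$ for a sequence of values $\eta\downarrow0$, and put $a_0=\lim a_\eta\le a$. The function $F$ is nondecreasing, since it is the limit of $\bar U$ in each $L^2(\mathbb T_\eta)$.

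Lemma D.1 applies with a function $\rho\ge r$, chosen as follows.

- In Regime I, (E.1) gives $F_n'\to\rho:=h_2'-\theta_\infty h_1'$ in $L^1$. Monotonicity of $F$ forces $\theta_\infty\le\theta_*$, so $\rho\ge r$.
- In Regime II, $F_n'\ge h_2'-h_1'$, so we can take $\rho=r=(h_2'-h_1')_+$.
- In the stratified model, $F_n=h_2$ and $\rho=r=h_2'$.

The arithmetic–geometric mean inequality and Lemma D.1 now give

$$
\frac{\mathcal I}2\ge a+\frac b3\ge a_0+\frac b3\ge\frac12(6a_0b^2)^{1/3}\ge\frac12\int_0^\tau\Big\{\frac{w_2}4\Big(\rho^2+\frac{|F'-\rho|^3}A\Big)\Big\}^{1/3}dt\ge\frac{\mathcal I}2 .
$$

Equality holds throughout. Thus $F'=\rho=r$ almost everywhere, and $a=a_0=b/6=\mathcal I/6$. This proves the claims about $\mathcal E_2$ and $\theta$. By (C.1), it also gives $G(t)\to h_2(t)-F(t)=\int_0^tp\,h_1'$.

Finally, $\varphi(g,h)\sim2(\sqrt g-\sqrt h)^2$ as $g/h\to1$, and $|\varphi(g,h)-2(\sqrt g-\sqrt h)^2|\le\varphi(g,h)$ always. Hence

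$$
\limsup k^2\,\big|D_2(\tilde h_2)-2d_2^2(\tilde h_2^+)\big|\le a-a_\eta ,
$$

which tends to zero with $\eta$. Replacing $\tilde h_2^+$ by $\tilde h_2$ changes $d_2$ by $O(m^{-1/2})=o(1/k)$. This proves (E.2).

### E.3 Passage to the posterior

By (E.2), the infimum of $\mathcal E_2$ over admissible configurations is at least $\mathcal I/2-o(1)$. Then (B.2) and Lemma C.2 give $\lambda^{-1}\log Z\to-\mathcal I/2$ in probability. The marginal likelihood of sample 1 does not depend on $z$, so $\mathrm{BF}$ is the ratio of the two values of $Z$. This proves (iv), and the limit is positive because $p>0$.

The same two bounds show that, for each $\varepsilon>0$, the posterior concentrates on admissible configurations with $\mathcal E_2\le\mathcal I/2+\varepsilon$. By (B.6) it also concentrates on $\mathcal G_\varepsilon$. Both statements remain true if $\varepsilon=\varepsilon_n\to0$ slowly enough. Section E.2 then yields the stratified limit, parts (i) and (ii), and part (iii) in Regime I.

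### E.4 The dependence parameter in Regime II

By Section E.3, Lemma B.2 and $k=o(K)$,

$$
\nu_0/K\rightsquigarrow\int p\kappa,\qquad\nu_1/K\rightsquigarrow\int\kappa,\qquad\nu_2/K\rightsquigarrow0 . \tag{E.3}
$$

It remains to show that the small atoms carry negligible information about $z$.

Let $T_*\ge1/m$ be the first failure time in sample 2, and write the full likelihood as $\tilde h_2(T_*)\,L'$. Adding a jump of size $s$ to $G$ or to $U$ multiplies $L'$ by at least $e^{-s(n+m)\tau}$. The Mecke formula for Poisson processes (Last and Penrose, 2017) therefore gives, under the prior,

$$
\mathbb E[\tilde h_2(T_*)L']\ge\mathbb E[L']\;\frac{c\,P_0((0,T_*])}{\beta^{-1}+(n+m)\tau}.
$$

So the posterior mean of $1/\tilde h_2(T_*)$ is $O(nm)=o(m^3)$. The posterior thus concentrates on $\{\tilde h_2(T_*)\ge m^{-3}\}$.

Let $\mathcal F$ be generated by $\tilde h_1$, the labels of its large atoms, and the large atoms of $U$. Let $\bar g$ be the part of $\tilde h_2$ formed by large atoms, which is $\mathcal F$-measurable. On $\mathcal G_1\cap\{\sigma_2\le m^{-6}\}$ one has $0\le\tilde h_2-\bar g\le2m^{-6}$, so $\mathcal L_2(\tilde h_2)\ge\mathcal L_2(\bar g)-o(1)$. If also $\tilde h_2(T_*)\ge m^{-3}$, then $\mathcal L_2(\tilde h_2)\le\mathcal L_2(\bar g)+o(1)$.

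Let $\Pi'$ be the probability proportional to $\mathbb 1_{\mathcal G_1}e^{\mathcal L_2(\bar g)}\,d\Pi_1$. Since (B.1) holds conditionally on $\mathcal F$, its normalizing constant is at most $(1+o(1))Z$. The posterior probability of any event $B$ is therefore at most $(1+o(1))\Pi'(B)+o_P(1)$.

Given $\mathcal F$, the law of $z$ is the same under $\Pi'$ as under the prior. Its density is proportional to the prior density times

$$
(1-z)^{\nu_0}\,z^{\nu_1-\nu_0+\nu_2}\,e^{-zv},\qquad\text{where } 0\le v\lesssim\log m .
$$

This is at most $m^C$ times the corresponding beta density. When $\nu_1\gtrsim K$, that beta law gives probability at most $e^{-K/C}$ to any fixed deviation from its mean. Hence

$$
1-z-\frac{\nu_0+1}{\nu_1+\nu_2+2}\rightsquigarrow0,
$$

and (E.3) proves (iii). $\square$

## F Proof of Proposition 2

Put $\delta=m^{-1/2}+(mK)^{-1/4}$, $\epsilon=\delta\log m$ and $q=\lceil m\delta^2\rceil$. Then

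$$
K\delta\to\infty,\qquad\frac1{K\delta^2}\le q\lesssim m^{1/2},\qquad q^2K\ge m,\qquad m\epsilon^2\asymp q\log^2m .
$$

By Appendix E the posterior concentrates on $\mathcal G_1$. We may therefore condition on sample 1 and use $Q=\Pi_1(\cdot\mid\mathcal G_1)$ as the prior for sample 2. We follow the prior mass and testing scheme of Ghosal et al. (2000).

*Prior mass.* Apply Lemma C.1(i) with $\theta_\circ=\gamma$. Its event has probability at least $e^{-Cq\log m}$. The function

$$
R(t)=h_2(t)-\Psi(h_1(t))=\gamma\,|W\cap[0,h_1(t)]|
$$

is nondecreasing and Lipschitz, with $R(\tau)\lesssim(K\delta)^{-2}\le q\delta$.

Fix a large $C_0$. Require $\sigma_2\le m^{-6}$, and require the large atoms of $U$ to be indexed by $j=0,\dots,\lfloor R(\tau)/\delta\rfloor$, as follows. Atom $0$ lies in $(0,1/m]$, and atom $j\ge1$ lies in $\{t>1/m:(j-1)\delta<R(t)<j\delta\}$. Atom $j$ brings the running sum into $(C_0+2+j)\delta+[0,\delta/2]$. Each atom costs at most a fixed power of $m$, so this event also has probability at least $e^{-Cq\log m}$. On it,

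$$
C_0\delta\le U-R\le(C_0+4)\delta\quad\text{on }[1/m,\tau].
$$

Let $Q'$ be $Q$ conditioned on both events, and write $g=\tilde h_2$. Under $Q'$, by (C.1),

$$
|g^+-h_2|\le|\tilde h_1-h_1|+C\delta,\qquad g\ge\max\{\delta,\ h_2-(h_1-\tilde h_1)_+\}\ \text{ on }[1/m,\tau].
$$

Lemma A.2(ii), applied to $\tilde h_1$ with $t_0=\delta$, gives $g^+\gtrsim h_2$ on $[0,\tau]$. Hence

$$
\int\log^2(g^+/h_2)\,h_2\,dt\lesssim D_2(g)\lesssim d_2^2(g^+)\lesssim K^{-2}+\delta^2\log m .
$$

The martingale part of $\int\mathcal L_2(g^+)\,dQ'$ thus has variance $O(q\log m)$, and the remaining part is at least $-Cq\log m$. By the inequalities of Jensen and Chebyshev, with probability tending to one,

$$
\int e^{\mathcal L_2(\tilde h_2)}dQ\ge e^{-C_1q\log m}. \tag{F.1}
$$

*Sieve.* Let $S(t)=\sum(\xi_i-\theta)\bar J_i$, summed over the large atoms of $\tilde h_1$ in $(0,t]$. Then $|G-\theta h_1-S|\le|\tilde h_1-h_1|+n^{-6}$, and the right side has $L^1$ norm $O(\epsilon)$.

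Consider the successive stopping times at which $S$ has moved by at least $\epsilon$ since the preceding one. Suppose there are at least $q$ of them. Then one of $2^q$ martingale transforms of $S$, with predictable coefficients in $\{0,\pm1\}$, reaches $q\epsilon$. By the Azuma–Hoeffding inequality and (B.7), this has probability at most

$$
2^q\exp(-q^2\epsilon^2K/C)\le2^q\exp(-q\log^2m/C).
$$

For $C_2>C_1$ large, the Poisson tail gives $Q(\nu_2>C_2q\log m)\le e^{-C_2q\log m}$. The events $\{U(\tau)>m\}$ and $\{\sigma_2>m^{-6}\}$ have probability at most $Ce^{-m/C}$. Likelihood ratios have mean at most one, so by (F.1) all four events have vanishing posterior probability.

Off these events, $\tilde h_2$ is within $C\epsilon$ in $L^1$ of $\theta h_1$ plus a step function that is bounded by $2m$ and has $O(q\log m)$ jumps. Discretizing $\theta$, the jump locations and the values at mesh $m^{-3}$ covers these hazards by $e^{Cm\epsilon^2}$ balls of $L^1$ radius $C\epsilon$.

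*Tests.* Let $\Delta(g,g')$ be the total variation distance between the laws of one observation under hazards $g$ and $g'$. Coupling gives $\Delta(g,g')\le\|g-g'\|_1$. Conversely, if $\pi_g$ is the at-risk probability under $g$, then $\sup|\pi_g-\pi_2|\le\Delta(g,h_2)$ and $\|g\pi_g-h_2\pi_2\|_1\le2\Delta(g,h_2)$. So $\|g-h_2\|_1\lesssim\Delta(g,h_2)$ whenever $\Delta(g,h_2)\le\pi_2(\tau)/2$.

For each ball containing a $g$ with $\Delta(g,h_2)\ge C_3\epsilon$, test on the empirical frequency of a set that attains this distance. For $C_3$ large, Hoeffding's inequality bounds both errors by $\exp(-C_3^2m\epsilon^2/8)$, uniformly over the ball. The maximum of these tests has vanishing level. On its acceptance region, the integral of $e^{\mathcal L_2}$ over these balls has mean at most $\exp(-C_3^2m\epsilon^2/8)$. This is negligible compared with (F.1). $\square$

## G Proof of Proposition 3

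(i) On $\mathcal G_1$, label every large atom 0. This has probability at least $e^{-CK}$ and gives $G\le n^{-6}$. Lemma B.1 with $G^\circ=0$ yields $Z\ge e^{-C(K+\lambda)}=e^{-o(m)}$ with probability tending to one. By Lemmas A.1 and A.2(i), with probability tending to one, $\mathcal L_2(g)\le-m\varepsilon^2/4$ for all nondecreasing $g$ with $d_2(g)\ge\varepsilon$. The claim follows.

(ii) The event $\{U(1/m)\ge h_2(\tau),\ U(\tau)\le C\}$ has probability $\gtrsim1/m$. On its intersection with $\mathcal G_1$, one has $\tilde h_2\ge h_2$ at every failure time and $\|\tilde h_2\|_1\le C$. Hence $Z\ge e^{-Cm}=e^{-o(K)}$, while $\sup_g\mathcal L_2(g)\le o_P(K)$.

Given $\tilde h_1\in\mathcal G_1$, Hoeffding's inequality bounds the probability of $\{|\Phi(h_1(t))-\theta h_1(t)|>\varepsilon\}$ by $2e^{-K/C}$. With (B.6), (C.1) and Lemma A.2(ii), this proves $G(t)\rightsquigarrow\theta h_1(t)$ for $t<\tau$.

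If $\theta>\theta_*$, choose $0<s<t<\tau$ with

$$
\theta\{h_1(t)-h_1(s)\}>h_2(t)-h_2(s).
$$

Since $\tilde h_2(t)-\tilde h_2(s)\ge G(t)-G(s)$, the error $|\tilde h_2-h_2|$ stays bounded away from zero at $s$ or at $t$. By Lemma A.2(ii), so does $d_2(\tilde h_2)$. $\square$
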